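# A ONE-PASS PROOF OF THE ERROR BOUND FOR ONE-STEP MSE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When labels arrive late, the mean squared error (MSE) of a deployed regression model has to be estimated without them. Anonymous (n.d.) trains a check model for this purpose and bounds its estimation error by the Rademacher complexity. That proof combines four high-probability estimates and quotes a uniform convergence theorem and the contraction lemma. We give a short, self-contained proof, which consists of an inequality for a single data point and one pass over the sample. It also halves both error terms and removes one of the two assumptions on the minimizers. An example shows that the other assumption cannot be removed.

## 1 INTRODUCTION

A regression model in production often makes predictions long before their targets are known. Its operator must then rely on an estimate of its MSE, and needs to know how accurate that estimate is.

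Anonymous (n.d.) estimates the MSE from the disagreement between the predictor and a second model, called the check model. The main result of that work, its Theorem 7, bounds the error of this estimate. The proof moves between two objectives, a squared loss $K$ and a one-sided variant $K^*$. It needs a uniform convergence bound for each, a decomposition into five terms, and two assumptions relating the minimizers.

We prove the theorem by a more direct route. The estimation error is controlled by a single supremum in which $K^*$ does not appear. The usual treatment of such a supremum has three stages: concentration, symmetrization and contraction. We instead build one supermartingale that starts at a multiple of the Rademacher complexity and ends at the supremum.

This paper contributes the following.

- We prove the theorem in full, without quoting any uniform convergence, symmetrization, contraction or bounded-difference result, and without a union bound.
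- The same proof gives a stronger statement, with half the constants and one assumption fewer.
- We show that the remaining assumption on the minimizers cannot be dropped.

## 2 PRELIMINARY

This section states the theorem and describes the earlier arguments on which we draw.

### 2.1 Problem formulation

Let $z=(\boldsymbol x,y)$ have distribution $p$ on $\mathbb X\times\mathbb Y\subseteq\mathbb R^d\times\mathbb R$. As in the original theorem, $p$ is both the training and the operational distribution. A model $f:\mathbb X\to\mathbb Y$ and a family $\mathcal H$ of check models $h:\mathbb X\to\mathbb Y$ are fixed, and $S=(z_1,\dots,z_n)$ is drawn i.i.d. from $p$. Put

$$u_h(\boldsymbol x):=h(\boldsymbol x)-f(\boldsymbol x),\qquad e_h(z):=(y-f(\boldsymbol x))^2-2u_h(\boldsymbol x)^2,\qquad \ell_h(z):=e_h(z)^2 .$$

**Definition 1 (Estimation error and objectives).** A check model $h$ estimates the MSE $\mathbb E[(y-f(\boldsymbol x))^2]$ by $\mathbb E[2u_h(\boldsymbol x)^2]$. Its error is $E(h):=|\mathbb E[e_h]|$. With $t_+:=\max(0,t)$, the objectives are

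$$J(h):=\mathbb E\big[(\mathbb E[e_h\mid \boldsymbol x])^2\big],\qquad K(h):=\mathbb E[\ell_h],\qquad K^*(h):=\max\big\{\mathbb E[(e_h)_+^2],\ \mathbb E[(-e_h)_+^2]\big\}.$$

Replacing the expectations in $K$ and $K^*$ by averages over $S$ gives $\widehat K$ and $\widehat K^*$.

Let $\sigma,\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the data. The Rademacher complexity is

$$\mathfrak R_n(\mathcal H):=\mathbb E_S\,\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_ih(\boldsymbol x_i)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_iu_h(\boldsymbol x_i). \tag{1}$$

The two expressions agree because $\sum_i\sigma_if(\boldsymbol x_i)$ does not involve $h$ and averages to zero over the signs. We follow the usual convention, implicit in the original work, that the functions and suprema considered are measurable.

Throughout, we make the two boundedness assumptions of that work. There are constants $M,H>0$ such that

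$$|e_h(z)|\le M\quad\text{and}\quad |u_h(\boldsymbol x)|\le H\qquad\text{for all }h\in\mathcal H\text{ and all }z. \tag{2}$$

**Theorem 2 (Anonymous, n.d., Theorem 7).** Let $h^*$ minimize $K$ and let $\widehat h$ minimize $\widehat K^*$ over $\mathcal H$. Assume that (a) $\widehat K(\widehat h)\le\widehat K(h^*)$ and (b) $K^*(h^*)\le K^*(\widehat h)$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,

$$E(\widehat h)^2\le J(h^*)+32HM\,\mathfrak R_n(\mathcal H)+4M^2\sqrt{\frac{\log(4/\delta)}{2n}}. \tag{3}$$

Conditions (a) and (b) depend on $S$. We show that the event on which they hold and Eq. (3) fails has probability at most $\delta$. This includes the case in which they are assumed to hold almost surely.

### 2.2 Related works

Three lines of work are relevant: the original analysis, standard Rademacher bounds, and arguments that process one sample point at a time.

**The original analysis.** The only earlier proof of Theorem 2 that we know is that of Anonymous (n.d.). We keep its starting observations that $E^2\le J$ and that $K-J$ is constant (Lemmas 5 and 6 there), and we reprove both. We do not need its two uniform bounds or its decomposition.

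**Standard Rademacher bounds.** Bounding an excess risk by a supremum of centered loss differences is a classical step. Such suprema are normally handled by the inequality of McDiarmid (1989), then symmetrization (Koltchinskii, 2001; Bartlett & Mendelson, 2002), then contraction (Ledoux & Talagrand, 1991). Mohri et al. (2018) give a textbook account. These results are quick to quote, but they contain nearly all the work in Theorem 2, and each has its own proof.

**One-point arguments.** Meir & Zhang (2003) prove contraction one coordinate at a time by comparing two hypotheses, and Maurer (2016) extends their method. Maurer & Pontil (2019) exchange a sample point with an independent copy inside such an induction. Their argument is the closest to our Lemma 4, which uses both devices. They treat nonlinear statistics and finish with Slepian's lemma and a separate concentration step.

Our potential combines an observed past with a Rademacher future. It is modeled on the relaxations of Rakhlin et al. (2012) for online learning, and we bound its tail by the method of Hoeffding (1963) and Azuma (1967). We claim none of these devices as new. Our contribution is to combine them so that one induction proves the whole theorem.

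## 3 PROPOSED PROOF

We first reduce the theorem to one supremum and then bound that supremum. Complete proofs are in the Appendix.

### 3.1 Upper bounding the error by one supremum

Fix any $h^*\in\mathcal H$, not depending on $S$, and define the centered loss difference

$$d_h(z):=K(h)-K(h^*)-\ell_h(z)+\ell_{h^*}(z).$$

**Lemma 3.** For every sample $S$ and every $h\in\mathcal H$,

$$E(h)^2\le J(h^*)+\widehat K(h)-\widehat K(h^*)+\frac1n\sum_{i=1}^nd_h(z_i). \tag{4}$$

The lemma holds because the conditional variance of $e_h$ given $\boldsymbol x$ is the same for all $h$. Under (a), the difference $\widehat K(\widehat h)-\widehat K(h^*)$ is nonpositive, so it remains to bound $\sup_h\sum_id_h(z_i)$.

### 3.2 Theoretical analysis

The key step replaces one centered loss directly by one Rademacher term of the check model.

**Lemma 4.** Let $L:=8HM$. For every bounded function $a:\mathcal H\to\mathbb R$,

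$$\mathbb E_z\sup_{h\in\mathcal H}\big\{a(h)+d_h(z)\big\}\le\mathbb E_{\boldsymbol x,\sigma}\sup_{h\in\mathcal H}\big\{a(h)+2L\sigma u_h(\boldsymbol x)\big\}. \tag{5}$$

We apply Lemma 4 once to each sample point, with $a$ collecting the other $n-1$ terms. This produces a supermartingale from $2Ln\,\mathfrak R_n(\mathcal H)$ to $\sup_h\sum_id_h(z_i)$, and its tail bound gives our main result.

**Theorem 5.** Assume Eq. (2), and fix $h^*\in\mathcal H$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $h\in\mathcal H$ simultaneously satisfy

$$E(h)^2\le J(h^*)+\widehat K(h)-\widehat K(h^*)+16HM\,\mathfrak R_n(\mathcal H)+2M^2\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{6}$$

*Proof of Theorem 2.* Take $h=\widehat h$ in Eq. (6) and use (a). The last two terms of Eq. (6) are nonnegative and at most half of the corresponding terms of Eq. (3). ∎

**Remark 6.** The proof uses neither (b) nor the fact that $\widehat h$ minimizes $\widehat K^*$. It therefore covers any training procedure whose output satisfies (a). If $\mathfrak R_n(\mathcal H)=\mathcal O(n^{-1/2})$, taking square roots recovers the rate $E(\widehat h)\le\sqrt{J(h^*)}+\mathcal O_p(n^{-1/4})$ of the original work.

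## 4 COMPARISONS

We examine the remaining assumption on a toy distribution and then compare the proofs.

### 4.1 Comparison of the assumptions on toy data

**Setting.** Let $f=0$ and $\mathbb Y=[0,\sqrt5]$. Independently of $\boldsymbol x$, let $y=\sqrt5$ with probability $1/5$ and $y=0$ otherwise. Let $\mathcal H$ consist of the constants $h_j=\sqrt{j/2}$ for $j=1,2$. Then $e_{h_j}=y^2-j$, Eq. (2) holds with $M=4$ and $H=1$, and $\mathfrak R_n(\mathcal H)\le n^{-1/2}$.

**Result.** Since $K(h_1)=4<5=K(h_2)$, we have $h^*=h_1$ and $J(h^*)=0$. Also $K^*(h_1)=K^*(h_2)=16/5$, so (b) always holds. If $q$ is the fraction of nonzero labels in $S$, then

$$\widehat K^*(h_1)=\max\{16q,\,1-q\},\qquad\widehat K^*(h_2)=\max\{9q,\,4(1-q)\}.$$

Whenever $q>1/5$, we get $\widehat h=h_2$ and $E(\widehat h)=1$. By the central limit theorem, the probability of this event tends to $1/2$, while the right side of Eq. (3) tends to zero. Hence Theorem 2 is false without (a), even if (b) is kept.

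### 4.2 Comparison of the proofs

**Setting.** We use two baselines. The first is the original proof. The second is the shorter proof obtained by following Lemma 3 with the standard results of Section 2.2. We count the steps inside the uniform convergence theorem that the original proof quotes twice (Mohri et al., 2018, Theorem 3.3).

Table 1: Ingredients of three proofs of Theorem 2.

| | Original | Lemma 3 and standard results | This paper |
|---|---|---|---|
| High-probability events | 4 | 1 | 1 |
| Symmetrizations with a second $n$-point sample | 2 | 1 | 0 |
| Uses of the contraction lemma | 4 | 1 | 0 |
| Rademacher complexities of loss classes | needed | needed | not needed |
| Assumption (b) | used | not used | not used |

**Result.** Written out in full, the second baseline goes through the sample three times. It builds a martingale for McDiarmid's inequality, symmetrizes, and then runs an induction for contraction. Our proof keeps only the martingale pass, and the one-point Lemma 4 does the work of the other two within it.

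## 5 CONCLUSION

The error bound for one-step MSE estimation follows from a variance identity, a one-point inequality and one supermartingale. This argument halves the constants and makes assumption (b) unnecessary, whereas assumption (a) cannot be dropped.

## REFERENCES

Anonymous. A one-step MSE estimation of models in production. Manuscript under double-blind review, n.d.

Kazuoki Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19(3):357–367, 1967.

Peter L. Bartlett and Shahar Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Vladimir Koltchinskii. Rademacher penalties and structural risk minimization. *IEEE Transactions on Information Theory*, 47(5):1902–1914, 2001.

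Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces: Isoperimetry and Processes*. Springer, 1991.

Andreas Maurer. A vector-contraction inequality for Rademacher complexities. *arXiv preprint arXiv:1605.00251*, 2016.

Andreas Maurer and Massimiliano Pontil. Uniform concentration and symmetrization for weak interactions. *arXiv preprint arXiv:1902.01911*, 2019.

Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188, 1989.

Ron Meir and Tong Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

Mehryar Mohri, Afshin Rostamizadeh, and Ameet Talwalkar. *Foundations of Machine Learning*. MIT Press, second edition, 2018.

Alexander Rakhlin, Ohad Shamir, and Karthik Sridharan. Relax and localize: From value to algorithms. *arXiv preprint arXiv:1204.0870*, 2012.

## APPENDIX

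## A MISSING PROOFS

### A.1 Proof of Lemma 3

*Proof.* Given $\boldsymbol x$, the variables $e_h$ and $(y-f(\boldsymbol x))^2$ differ by a constant. Jensen's inequality and the definition of conditional variance therefore give

$$E(h)^2\le J(h)=K(h)-\mathbb E\big[\operatorname{Var}\big((y-f(\boldsymbol x))^2\mid\boldsymbol x\big)\big].$$

The last term does not involve $h$. Thus $J(h)=J(h^*)+K(h)-K(h^*)$, which equals the right side of Eq. (4). ∎

### A.2 Proof of Lemma 4

*Proof.* For $h,g\in\mathcal H$, factoring two differences of squares and using Eq. (2) gives, pointwise,

$$|\ell_h-\ell_g|=2\,|e_h+e_g|\,|u_h+u_g|\,|u_h-u_g|\le L\,|u_h-u_g|.$$

Let $U(\boldsymbol x):=\mathbb E_\sigma\sup_h\{a(h)+2L\sigma u_h(\boldsymbol x)\}$. Given $h$ and $g$, bound the supremum from below by using the one that is larger at $\boldsymbol x$ when $\sigma=1$, and the other when $\sigma=-1$. This yields

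$$U(\boldsymbol x)\ge\frac{a(h)+a(g)}2+L\,|u_h(\boldsymbol x)-u_g(\boldsymbol x)|\ge\frac{a(h)+a(g)}2+|\ell_h(z)-\ell_g(z)|. \tag{7}$$

Let $z'=(\boldsymbol x',y')$ be an independent copy of $z$. Adding Eq. (7) at $z$ and at $z'$ gives

$$\big[a(h)+\ell_h(z')-\ell_h(z)\big]+\big[a(g)+\ell_g(z)-\ell_g(z')\big]\le U(\boldsymbol x)+U(\boldsymbol x').$$

Take the supremum of the first bracket over $h$ and of the second over $g$. Exchanging $z$ and $z'$ shows that these two suprema have the same expectation. Hence

$$\mathbb E[U]\ge\mathbb E_{z,z'}\sup_h\{a(h)+\ell_h(z')-\ell_h(z)\}\ge\mathbb E_z\sup_h\{a(h)+K(h)-\ell_h(z)\},$$

where the second step moves $\mathbb E_{z'}$ inside the supremum. The last expression equals the left side of Eq. (5), because $\ell_{h^*}(z)-K(h^*)$ has mean zero and does not involve $h$. ∎

### A.3 Proof of Theorem 5

We include the standard proof of Hoeffding's lemma so that nothing has to be quoted.

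**Lemma A (Hoeffding, 1963).** If $W$ takes values in an interval of length $2c$, then $\mathbb E[e^{\lambda W}]\le\exp(\lambda\,\mathbb E[W]+\lambda^2c^2/2)$ for all real $\lambda$.

*Proof.* The function $\psi(\lambda):=\log\mathbb E[e^{\lambda W}]$ has $\psi(0)=0$ and $\psi'(0)=\mathbb E[W]$. Its second derivative is the variance of $W$ under the law reweighted by $e^{\lambda W-\psi(\lambda)}$. This variance is at most $c^2$, since $W$ stays within $c$ of the midpoint of the interval. Taylor's theorem gives the claim. ∎

*Proof of Theorem 5.* For $k=0,\dots,n$, define

$$V_k:=\mathbb E\left[\,\sup_{h\in\mathcal H}\Big\{\sum_{i\le k}d_h(z_i)+2L\sum_{i>k}\sigma_iu_h(\boldsymbol x_i)\Big\}\ \middle|\ z_1,\dots,z_k\right].$$

Then $V_n=\sup_h\sum_id_h(z_i)$, and $V_0=16HMn\,\mathfrak R_n(\mathcal H)$ by Eq. (1).

Let $k\ge1$ and fix $z_1,\dots,z_{k-1}$. The terms with $i\ne k$ are the same in $V_k$ and $V_{k-1}$. Their sum $a(h)$ is bounded and independent of $(z_k,\sigma_k)$. Applying Lemma 4 to it and averaging over $(\boldsymbol x_i,\sigma_i)_{i>k}$ gives

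$$\mathbb E_{z_k}[V_k]\le V_{k-1}.$$

Moreover, $z_k$ enters $V_k$ only through $\ell_{h^*}(z_k)-\ell_h(z_k)\in[-M^2,M^2]$. Changing $z_k$ therefore changes $V_k$ by at most $2M^2$. By Lemma A, for every $\lambda>0$,

$$\mathbb E_{z_k}\big[e^{\lambda V_k}\big]\le\exp\big(\lambda V_{k-1}+\lambda^2M^4/2\big).$$

Iterating gives $\mathbb E[e^{\lambda(V_n-V_0)}]\le e^{n\lambda^2M^4/2}$. Set $t:=M^2\sqrt{2n\log(1/\delta)}$ and $\lambda:=t/(nM^4)$. By Markov's inequality,

$$\Pr(V_n>V_0+t)\le e^{-t^2/(2nM^4)}=\delta .$$

Outside this event, every $h\in\mathcal H$ satisfies

$$\frac1n\sum_{i=1}^nd_h(z_i)\le\frac{V_0+t}{n}=16HM\,\mathfrak R_n(\mathcal H)+2M^2\sqrt{\frac{\log(1/\delta)}{2n}}.$$

Substituting this into Lemma 3 proves Eq. (6). ∎
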